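# Identification of piecewise smooth concentration profiles in an elliptic-parabolic battery model from a single polarization curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with a one-dimensional elliptic-parabolic model of a lithium-ion cell, observed only through the current and the voltage at one end. First we consider the Butler–Volmer equation $p''=a(z)e^{\alpha p}-b(z)e^{-\beta p}$, where $a$ and $b$ are piecewise of class $W^{3,\infty}$ and have positive lower bounds. Its current–voltage curve, known exactly on any interval of currents, is shown to determine both functions, both exponents, the length of the domain and the homogeneous boundary condition at the inaccessible end. In the battery model with a known conductivity profile, and under the same regularity, the curve at one instant therefore determines the concentration up to a constant factor. If the diffusion and conductivity coefficients are of class $C^3$, the responses to step currents determine all coefficients and the positive initial state up to one unavoidable scaling. The proof follows complex solutions past a blow-up point.

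## 1. Introduction

A lithium-ion cell is operated and monitored through its terminals. Current and voltage are easy to record, whereas the distribution of lithium inside the cell is hidden. Before internal states or parameters are estimated with a model, one should know whether the terminal data determine them.

Porous electrode models go back to Newman and Tobias [14]. The identifiability of finitely many constant parameters in linearized battery models is analysed in [3, 4] by means of the impedance. For a related electrolyser model, it is shown in [1] that boundary data do not determine the potential law in the interior.

We consider the system introduced by Azmi, Petrocchi and Volkwein [2]. On $\Omega=(0,L)$ the concentration $y$ and the potential $q$ satisfy

$$y_t-\mu_1(\kappa_1y_x)_x=\mu_2\sqrt y\,\sinh q,\qquad y_x(t,0)=y_x(t,L)=0,\qquad y(0)=y_\circ,\tag{1.1a}$$

$$\mu_3(\kappa_2q_x)_x=\mu_4\sqrt y\,\sinh q,\qquad q(t,0)=0,\qquad \mu_3\kappa_2(L)q_x(t,L)=u(t),\tag{1.1b}$$

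where $u$ is the applied current. In [2] the concentration is treated as unobservable, and the four numbers $\mu_i$ are estimated numerically from measurements of $q$ at all points and times. We keep only the voltage $q(t,L)$ and ask the following question.

*Freeze the time, so that $y$ is a fixed function of $x$, and record the voltage as a function of the current. Does this polarization curve determine $y$?*

Since (1.1b) contains no time derivative, this curve gives the voltage immediately after a jump of the current.

The question is a Calderón problem for a semilinear equation in dimension one. In dimension at least two, uniqueness is known in great generality; see [5, 8, 9, 10, 13, 17] and the survey [16]. Those proofs linearize the equation and use the infinite-dimensional solution space of the linearized problem. On an interval that space has dimension two, and for linear kinetics the polarization curve is a straight line. Thus uniqueness can only come from the non-linearity. Other inverse problems with a single curve as data, such as the inverse bifurcation problem in [18], concern an unknown function of the state. We know of no earlier result that recovers a non-analytic function of position in (1.1b) from one polarization curve.

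The contributions of this paper are:

(i) a global uniqueness theorem by which one curve determines *two* positive, piecewise $W^{3,\infty}$ rate profiles in the Butler–Volmer equation (Theorem 2.2);

(ii) an affirmative answer to the question above, up to the factor $\mu_4^2$, for known $\kappa_2$ and piecewise $W^{3,\infty}$ data (Corollary 2.3);

(iii) for $\kappa_1,\kappa_2\in C^3(\overline\Omega)$ and positive $y_\circ\in H^1(\Omega)$, a description of all systems (1.1) with the same terminal behaviour (Theorem 2.5).

The idea of the proof is as follows. As the current tends to infinity, the solution blows up at the terminal, and the asymptotics yield derivatives of the rate profile $a$ there. Boundary information of this kind is suited to piecewise analytic coefficients, as in Kohn and Vogelius [12]. To see the interior without analyticity, we use complex currents for which the solution narrowly avoids a blow-up at an interior point $X$. In passing $X$, a suitable energy acquires an imaginary part proportional to $(\log a)''(X)$. This is the familiar logarithmic obstruction in the Painlevé test. We turn it into an Osgood inequality for the difference of two profiles. Modified energies near movable singularities are a standard tool for equations with analytic coefficients; cf. [6]. The strategy of proving local uniqueness and then removing layers has a linear counterpart in Simon's approach to the Borg–Marchenko theorem [19].

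The results are stated in Section 2. Section 3 describes the solutions near a blow-up point, and Section 4 uses this description to compare two cells. We conclude in Section 5. The proofs concerning the forward problem and the coupled system are given in Appendix A.

## 2. The inverse problem

In this section we bring (1.1b) into a standard form and state the results. A function on a bounded interval is called *admissible* if it has a positive lower bound and the interval splits into finitely many subintervals on each of which it belongs to $W^{3,\infty}$. Jumps are allowed, and the subintervals need not be known. Functions that agree almost everywhere are identified.

### 2.1. The polarization curve

Fix the time and measure the depth below the terminal by

$$z(x)=\int_x^L\frac{\mathrm dx'}{\mu_3\kappa_2(x')},\qquad R=z(0).\tag{2.1}$$

Let $\xi:[0,R]\to\overline\Omega$ be the inverse map. Then $p=q\circ\xi$ satisfies

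$$p''=\big((\mu_3\mu_4\kappa_2\sqrt y)\circ\xi\big)\sinh p,\qquad -p'(0)=u,\qquad p(R)=0.\tag{2.2}$$

We study the more general problem

$$p''=a(z)e^{\alpha p}-b(z)e^{-\beta p}\quad\text{in }(0,R),\tag{2.3a}$$

$$-p'(0)=u,\qquad Bp:=\cos\vartheta\;p(R)+\sin\vartheta\;p'(R)=0.\tag{2.3b}$$

The tuple $\mathcal C=(R,\vartheta,\alpha,\beta,a,b)$ is called a *cell*.

**Assumption 1.**

1) The numbers $R,\alpha,\beta$ are positive, and $\vartheta\in[0,\pi/2]$.
2) The functions $a$ and $b$ are admissible on $(0,R)$.

The next lemma is proved in Appendix A.1. Its last part is a bound of Keller–Osserman type [11, 15].

**Lemma 2.1.** *Let Assumption 1 hold. For every $u\in\mathbb R$, problem (2.3) has exactly one real solution $p_u\in W^{2,\infty}(0,R)$. Moreover:*

1) *For $z\in[0,R)$ the values $p_u(z)$ and $p_u'(z)$ are real analytic in $u$, and $\partial_up_u(z)>0>\partial_up_u'(z)$.*
2) *The polarization curve $\Lambda(u):=p_u(0)$ maps $\mathbb R$ onto $\mathbb R$.*
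3) *There is a constant $C$ such that $-C\le p_u(z)\le C+\frac2\alpha|\log z|$ for all $u\ge0$ and $z\in(0,R]$.*

### 2.2. Identifiability from a single curve

Quantities that belong to a second cell carry a tilde.

**Theorem 2.2.** *Let $\mathcal C$ and $\tilde{\mathcal C}$ satisfy Assumption 1. If $\Lambda=\tilde\Lambda$ on an interval of positive length, then*

$$R=\tilde R,\quad\vartheta=\tilde\vartheta,\quad\alpha=\tilde\alpha,\quad\beta=\tilde\beta,\quad a=\tilde a,\quad b=\tilde b.$$

The proof occupies Sections 3 and 4. For the battery model we obtain the following consequence.

**Corollary 2.3.** *Fix an admissible $\kappa_2$, and consider (1.1b) with $\mu_3,\mu_4>0$ and an admissible profile $y=y(x)$.*

1) *The polarization curves of $(\mu_3,\mu_4,y)$ and $(\tilde\mu_3,\tilde\mu_4,\tilde y)$ agree on an interval of positive length if and only if $\mu_3=\tilde\mu_3$ and $\mu_4^2y=\tilde\mu_4^2\tilde y$.*
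2) *Let $y$ be restricted to a given $n$-dimensional space of piecewise $W^{3,\infty}$ functions, for example a finite element space. Then for almost every choice of $2n+3$ currents, the corresponding voltages determine $(\mu_3,\mu_4^2y)$.*

*Proof.* 1) Sufficiency is clear. Conversely, apply Theorem 2.2 to (2.2). By (2.1), $R$ determines $\mu_3$ and hence $\xi$. The coefficient in (2.2) then gives $\mu_4^2y$.

2) We use the dimension count of Sontag [20]. The parameter $\zeta=(\mu_3,\mu_4^2y)$ ranges over an open subset of $\mathbb R^{n+1}$. By the implicit function theorem, $\Delta(\zeta,\tilde\zeta,u)=\Lambda_\zeta(u)-\Lambda_{\tilde\zeta}(u)$ is smooth. For $\zeta\ne\tilde\zeta$ it is analytic in $u$ and not identically zero. Hence at each zero there is $j\ge1$ with $\partial_u^{j-1}\Delta=0\ne\partial_u^j\Delta$. These zeros therefore lie on countably many smooth graphs $u=\phi(\zeta,\tilde\zeta)$. The tuples of currents that fail to separate some pair thus lie in countably many smooth images of open subsets of $\mathbb R^{2n+2}$. Such images are null sets in $\mathbb R^{2n+3}$. ∎

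**Remark 2.4.**

1) The Butler–Volmer law with exchange current density $i_0(z)$ and equilibrium potential $U(z)$ corresponds to $a=i_0e^{-\alpha U}$ and $b=i_0e^{\beta U}$. Under Assumption 1, one curve thus determines both $i_0$ and $U$ as functions of $z$.
2) If $\kappa_2$ is unknown, the curve determines $R$ and the coefficient in (2.2), and nothing more. ◊

### 2.3. Identifiability of the coupled system

The time evolution separates $\kappa_2$ from $y$. Fix $L$ and an interval $J=[u_{\mathsf a},u_{\mathsf b}]$ with $u_{\mathsf a}<u_{\mathsf b}$. A *step current* on $[0,T]$ equals $u_0$ on $[0,t_1)$ and $u_1$ on $[t_1,T]$, where $u_0,u_1\in J$ and $0<t_1<T$.

**Assumption 2.** The numbers $\mu_1,\dots,\mu_4$ are positive. The functions $\kappa_1,\kappa_2\in C^3(\overline\Omega)$ and $y_\circ\in H^1(\Omega)$ are positive on $\overline\Omega$.

The following theorem is proved in Appendix A.2.

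**Theorem 2.5.** *Let two systems of the form (1.1) satisfy Assumption 2. There is $T_\circ>0$ such that for every $T\in(0,T_\circ]$ and every step current, each system has a unique solution with positive $y\in C([0,T];H^1(\Omega))$. The voltages $q(\cdot,L)$ and $\tilde q(\cdot,L)$ agree on $[0,T]$ for all step currents if and only if*

$$\mu_1\kappa_1=\tilde\mu_1\tilde\kappa_1,\qquad\mu_3\kappa_2=\tilde\mu_3\tilde\kappa_2,\qquad\mu_2\mu_4=\tilde\mu_2\tilde\mu_4,\qquad\mu_4^2y_\circ=\tilde\mu_4^2\tilde y_\circ.\tag{2.4}$$

Only the products $\mu_1\kappa_1$ and $\mu_3\kappa_2$ enter (1.1), so the remaining freedom in (2.4) is the unit of concentration. If $\kappa_1,\kappa_2,y_\circ$ are known, as in [2], all four parameters are determined.

## 3. The solutions near a blow-up point

Throughout this section we fix a cell and a number $z_0\in(0,R)$ with $a,b\in W^{3,\infty}(0,z_0)$. Solutions of (2.3a) may now be complex-valued, while $z$ is always real. The right-hand side of (2.3a) is entire in $p$. Hence the Cauchy data whose solutions exist on a given compact interval form an open set, and the solutions depend holomorphically on these data.

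The letter $C$ denotes constants that depend only on the cell or cells under consideration. The principal logarithm is $\operatorname{Log}$, and

$$\eta(r):=r\log(1/r),\qquad\eta(0):=0.$$

### 3.1. The regularizing variables

On $[0,z_0]$ we put

$$\nu=\frac\beta\alpha,\qquad\ell=\log\frac{\alpha a}2,\qquad g=\ell'',\qquad m=\frac{\alpha}{2\nu}\,b\,e^{\nu\ell}.$$

The functions $g$ and $m$ are real and Lipschitz continuous. With a solution $p$ we associate

$$\lambda=-\frac{\alpha p+\ell}2,\qquad w=e^\lambda,\qquad k=(\lambda')^2-e^{-2\lambda}+g\lambda-me^{2\nu\lambda}.\tag{3.1}$$

Equation (2.3a) becomes $\lambda''=-e^{-2\lambda}-g/2+\nu me^{2\nu\lambda}$. Consequently,

$$(w')^2=1+G,\qquad G:=w^2\big(k-g\lambda+me^{2\nu\lambda}\big),\qquad k'=g'\lambda-m'e^{2\nu\lambda}.\tag{3.2}$$

Blow-up of $p$ to $+\infty$ corresponds to $w\to0$. We first consider the real solutions $p_u$.

**Lemma 3.1.** *As $u\to+\infty$, the functions $p_u$ converge in $C^1([z,R])$, for every $z>0$, to a solution $p_*$ on $(0,R]$. Furthermore, $w_u(0)\to0$, $w_u'(0)>0$ for large $u$, and $k_u(0)$ has a limit $k_*\in\mathbb R$. The curve $\Lambda$ determines $\alpha$, $\ell(0)$, $\ell'(0)$ and $\ell''(0)$.*

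*Proof.* By Lemma 2.1, $p_u$ increases with $u$ and is bounded on $[z,R]$ for $u\ge0$. Then $p_u''$ is bounded there too, and the Arzelà–Ascoli theorem gives the first claim. The same lemma yields $-C(1+|\log z|)\le\lambda_u(z)\le C$. Therefore

$$k_u(0)=k_u(z_0)-\int_0^{z_0}\big(g'\lambda_u-m'e^{2\nu\lambda_u}\big)\,\mathrm dz$$

converges by dominated convergence.

Put $v=\Lambda(u)$ and $E=e^{\alpha v+\ell(0)}$. Then $w_u(0)=E^{-1/2}\to0$, and $\lambda_u'(0)=(\alpha u-\ell'(0))/2$ is eventually positive. Since $k_u(0)$ is bounded, (3.1) gives $(\alpha u-\ell'(0))^2=4E+2\alpha g(0)v+O(1)$. Thus

$$\alpha u=2E^{1/2}+\ell'(0)+\tfrac12\alpha g(0)\,vE^{-1/2}+O(E^{-1/2})\qquad\text{as }v\to\infty.\tag{3.3}$$

From (3.3) we read off $\alpha=2\lim(\log u)/v$, and then $\ell(0)$, $\ell'(0)$ and $g(0)$ in turn. ∎

### 3.2. The complex solutions

Let $\Sigma=\{\omega\in\mathbb C\setminus\{0\}:|\arg\omega|\le2\pi/3\}$, and let $0<\rho\le\min\{z_0,1/16\}$. The constants in this subsection do not depend on $\rho$. Suppose that

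$$X\in[0,\rho],\qquad\omega\in\Sigma,\qquad|\omega|\le\rho,\qquad c\in\mathbb C,\qquad|c-k_*|\le1.$$

A solution is said to *have the data* $(X,\omega,c)$ if

$$\lambda(X)=\operatorname{Log}\omega,\qquad k(X)=c,\qquad\operatorname{Re}w'(X)>0.$$

For small $\rho$ we have $|G(X)|\le1/8$. So these conditions determine $(p(X),p'(X))$ through (3.2), continuously in $(X,\omega,c)$ and holomorphically in $c$.

**Lemma 3.2.** *Let $\rho$ be sufficiently small. Set $I=[0,\rho]$ if $\arg\omega=\pi/2$, and $I=[X,\rho]$ otherwise. Put $w^0(z)=\omega+z-X$ and $d(z)=|z-X|+|\omega|$. Then the solution with data $(X,\omega,c)$ exists on $I$, and there*

$$\frac d2\le|w^0|\le d,\qquad\Big|\frac w{w^0}-1\Big|\le\frac12,\qquad\lambda=\operatorname{Log}w^0+\operatorname{Log}\frac w{w^0},\tag{3.4}$$

$$|w'-1|\le d,\qquad|k-c|\le1,\qquad|\lambda|+|k'|\le C\log(1/d).\tag{3.5}$$

*In particular, $d/4\le|w|\le2d$.*

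*Proof.* On $I$ the angle between $\omega$ and $z-X$ is at most $2\pi/3$. This gives the bounds on $|w^0|$. Moreover, $w^0$ avoids $(-\infty,0]$.

Consider a subinterval of $I$ containing $X$ on which the solution exists and satisfies $|w'-1|\le1/4$ and $|k-c|\le1$. There $|w-w^0|\le d/4\le|w^0|/2$, and (3.4) follows by continuity of $\lambda$. Hence $|\lambda|\le C\log(1/d)$ and $|e^{2\nu\lambda}|\le1$. From (3.2) we obtain

$$|k'|\le C\log(1/d),\qquad|k-c|\le C\eta(\rho),\qquad|w'-1|\le|G|\le Cd^2\log(1/d).$$

For small $\rho$ this gives $|k-c|\le1/2$ and $|w'-1|\le d\le1/8$, which improves both assumed bounds. Since $\lambda$ and $\lambda'=w'/w$ remain bounded, the solution continues to all of $I$. ∎

For quantities attached to two solutions $p$ and $\tilde p$ we write $\delta w=w-\tilde w$, $\delta k=k-\tilde k$, and so on. We shall compare solutions at points where, for some $d\in(0,1/4]$,

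$$\begin{gathered}d/8\le|w|,|\tilde w|\le4d,\qquad|w'-1|,|\tilde w'-1|\le1/2,\qquad|k|,|\tilde k|\le|k_*|+3,\\|\operatorname{Im}\lambda|,|\operatorname{Im}\tilde\lambda|\le2\pi,\qquad|\operatorname{Im}\delta\lambda|\le5\pi/3.\end{gathered}\tag{3.6}$$

**Lemma 3.3.**

1) *Let $p$ and $\tilde p$ belong to two cells with the same exponents $\alpha,\beta$ and with rate profiles in $W^{3,\infty}(0,z_0)$. At almost every point of $[0,z_0]$ where (3.6) holds,*

$$\begin{aligned}|\delta\lambda|&\le C|\delta w|/d,\\|\delta w'|&\le C\big(|\delta w|+d^2|\delta k|+|\delta g|+|\delta m|\big),\\|\delta k'-\lambda\,\delta g'|&\le C\big(|\delta w|/d+|\delta m'|\big).\end{aligned}\tag{3.7}$$

2) *Let the cells coincide and let $\rho$ be sufficiently small. Suppose that (3.6) holds on $[Z,\rho]\subset[0,\rho]$ with $d=z-Z+r$, where $0<r\le\rho$. Then on this interval*

$$\begin{aligned}|\delta k-\delta k(Z)|&\le\tfrac12|\delta k(Z)|+C|\delta w(Z)|\log(1/r),\\|\delta w|&\le C|\delta k(Z)|+C|\delta w(Z)|\log(1/r).\end{aligned}\tag{3.8}$$

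*Proof.* 1) The number $\delta\lambda$ lies in the rectangle $|\operatorname{Re}\zeta|\le\log32$, $|\operatorname{Im}\zeta|\le5\pi/3$, on which $\zeta/(e^\zeta-1)$ is bounded. Since $e^{\delta\lambda}-1=\delta w/\tilde w$, the first inequality follows. The real parts of $\lambda$ and $\tilde\lambda$ are non-positive, so $|\delta(e^{2\nu\lambda})|\le2\nu|\delta\lambda|$. The third inequality now follows from (3.2). For the second, we use $|w'+\tilde w'|\ge1$ to get

$$|\delta w'|\le|\delta G|\le Cd\log(1/d)\,|\delta w|+Cd^2\big(|\delta k|+|\delta\lambda|+|\delta g|\log(1/d)+|\delta m|\big).$$

2) Let $S=\max_{[Z,\rho]}|\delta k|$. The second inequality in (3.7) and Gronwall's lemma give $|\delta w|\le C(|\delta w(Z)|+Sd^3)$. Inserting this into the third inequality and integrating, we find

$$|\delta k-\delta k(Z)|\le C|\delta w(Z)|\log(1/r)+C\rho^3S.$$

If $C\rho^3\le1/3$, then $S\le\frac32|\delta k(Z)|+C|\delta w(Z)|\log(1/r)$, and (3.8) follows. ∎

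From now on $\rho$ is fixed so that Lemmas 3.2 and 3.3 apply, and constants may depend on it.

### 3.3. The boundary condition at the far end

We show that the condition $Bp=0$ forces $k$ to be almost real at a point where $p$ almost blows up. Let

$$P_\sigma=\{(X,\omega)\in[0,\sigma]\times\Sigma:\ |\omega|\le\sigma\}.$$

**Proposition 3.4.** *There are $\sigma\in(0,\rho]$, $\tau\in(0,1]$ and a continuous function $\chi$ from $P_\sigma$ into the disc $\mathbb D=\{|c-k_*|\le\tau\}$ with the following properties.*

1) *For $(X,\omega)\in P_\sigma$ and $c\in\mathbb D$, the solution with data $(X,\omega,c)$ exists on $[X,R]$. It satisfies $Bp=0$ if and only if $c=\chi(X,\omega)$.*
2) *$\chi(X,\omega)\to k_*$ as $(X,\omega)\to(0,0)$.*
3) *$\chi(X,\omega)$ is real for $\omega>0$, and $|\operatorname{Im}\chi(X,\omega)|\le C\eta(|\omega|)$ on $P_\sigma$.*

*Proof.* **Dependence on the data.** Let $p$ and $\tilde p$ have the data $(X,\omega,c)$ and $(\tilde X,\tilde\omega,\tilde c)$, with $(X,\omega),(\tilde X,\tilde\omega)\in P_{\rho/8}$. Put

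$$r=|X-\tilde X|+|\omega|+|\tilde\omega|,\qquad Z=\max\{X,\tilde X\}+r\le\rho/2,\qquad d=z-Z+r.$$

On $[Z,\rho]$ both $z-X+|\omega|$ and $z-\tilde X+|\tilde\omega|$ lie between $d$ and $2d$. By (3.4), $|\operatorname{Im}\lambda|$ and $|\operatorname{Im}\tilde\lambda|$ are at most $2\pi/3+\pi/6$ there. Hence Lemma 3.2 gives (3.6). It also gives $|\delta w(Z)|\le8r$ and, by integration of $k'$ and $\tilde k'$,

$$|\delta k(Z)|\le|c-\tilde c|+C\eta(r).$$

We apply (3.8) and then (3.7) at $z=\rho$, where $d\ge\rho/2$. This yields

$$|\delta p(\rho)|+|\delta p'(\rho)|\le C\big(|c-\tilde c|+\eta(r)\big).\tag{3.9}$$

For large $u$ the solution $p_u$ has the data $(0,w_u(0),k_u(0))$. Take $\tilde p=p_u$ in (3.9) and let $u\to\infty$. By Lemma 3.1, the Cauchy data of $p$ and $p_*$ at $\rho$ differ by at most $C(|c-k_*|+\eta(X+|\omega|))$.

The flow of (2.3a) from $\rho$ to $R$ is holomorphic and Lipschitz continuous near the Cauchy data of $p_*$. Hence there is $\sigma_0>0$ such that

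$$F(X,\omega,c):=Bp$$

is defined for $(X,\omega)\in P_{\sigma_0}$ and $|c-k_*|<\sigma_0$. This function is continuous, holomorphic in $c$, and real for real arguments. It satisfies

$$|F(X,\omega,c)-F(\tilde X,\tilde\omega,\tilde c)|\le C\big(|c-\tilde c|+\eta(r)\big).\tag{3.10}$$

Consequently, $F(X,\omega,\cdot)$ converges uniformly to a holomorphic function $F_*$ as $(X,\omega)\to(0,0)$. Since $Bp_u=0$, we have $F_*(k_*)=0$.

**Non-degeneracy.** We show that the real number $A:=F_*'(k_*)$ is not zero. Consider the real solution with data $(0,\omega,k_*)$, $\omega>0$, and denote derivatives with respect to $c$ by a dot. Then $\dot w(0)=0$ and $\dot k(0)=1$. Applying (3.8) with $Z=0$ and $r=\omega$ to difference quotients, we obtain $\dot k\ge1/2$ on $[0,\rho]$. Differentiation of (3.2) gives

$$2w'\dot w'=w^2\dot k+w\big[2(k-g\lambda+me^{2\nu\lambda})-g+2\nu me^{2\nu\lambda}\big]\dot w.$$

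By Lemma 3.2 the coefficient of $\dot w$ is bounded uniformly in $\omega$, and $w\ge z/4$. Variation of constants therefore gives $\dot w(\rho)/w(\rho)\ge c_0$, with $c_0>0$ independent of $\omega$.

The function $\phi=-\alpha\dot p/2$ equals $\dot w/w$ on $[0,\rho]$. On $[0,R]$ it solves $\phi''=V\phi$ with $V=\alpha ae^{\alpha p}+\beta be^{-\beta p}>0$. As $\phi(0)=0$ and $\phi(\rho)\ge c_0$, it is increasing and convex. Thus $\phi(R)\ge c_0$ and $\phi'(R)\ge c_0/\rho\ge c_0$. We conclude that $|\partial_cF(0,\omega,k_*)|\ge2c_0/\alpha$. Letting $\omega\to0$ gives $A\ne0$.

**Construction of $\chi$.** Choose $\tau<\sigma_0$ with $|F_*'-A|\le|A|/4$ on $\mathbb D$. By uniform convergence and Cauchy's estimate, there is $\sigma\le\sigma_0$ such that for $(X,\omega)\in P_\sigma$

$$|\partial_cF(X,\omega,\cdot)-A|\le|A|/2\ \text{ on }\mathbb D,\qquad|F(X,\omega,k_*)|\le|A|\tau/2.$$

Then $c\mapsto c-F(X,\omega,c)/A$ maps $\mathbb D$ into itself and is a contraction with constant $1/2$. Its unique fixed point $\chi(X,\omega)$ depends continuously on $(X,\omega)$ and is real for $\omega>0$. This proves 1). Part 2) follows from $|\chi(X,\omega)-k_*|\le2|F(X,\omega,k_*)|/|A|$. Finally, by (3.10),

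$$|\chi(X,\omega)-\chi(X,|\omega|)|\le\frac2{|A|}\max_{c\in\mathbb D}|F(X,\omega,c)-F(X,|\omega|,c)|\le C\eta(|\omega|),$$

which proves 3). ∎

## 4. The comparison of two cells

Let $\mathcal C$ and $\tilde{\mathcal C}$ be as in Theorem 2.2. By analyticity, $\Lambda=\tilde\Lambda$ on $\mathbb R$. We choose one $z_0$ for both cells.

The substitution $p\mapsto-p$ interchanges $(\alpha,a)$ with $(\beta,b)$ and replaces $\Lambda(u)$ by $-\Lambda(-u)$. We call the resulting cell the *reflected cell*. Lemma 3.1, applied to the cells and to their reflections, shows that $\alpha=\tilde\alpha$ and $\beta=\tilde\beta$. It also shows that $\log(a/\tilde a)$ and $\log(b/\tilde b)$ vanish at $0$ together with their first two derivatives. On $[0,z_0]$ we define

$$\gamma_a=\big(\log(a/\tilde a)\big)''=\delta g,\qquad\gamma_b=\big(\log(b/\tilde b)\big)'',\qquad\Gamma(X)=\int_0^X\big(|\gamma_a|+|\gamma_b|\big)\,\mathrm dz.$$

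The functions $\gamma_a,\gamma_b$ are Lipschitz continuous and vanish at $0$. Integrating them twice, we obtain

$$|\delta m|+|\delta m'|\le C\,\Gamma(X)\quad\text{on }[0,X].\tag{4.1}$$

Given a solution $p$ for $\mathcal C$, its *companion* $\tilde p$ is the solution for $\tilde{\mathcal C}$ with the same Cauchy data at $z=0$. The two have the same values of $\lambda$, $w'$ and $k$ at $0$. The companion of $p_u$ is $\tilde p_u$, and hence $k_*=\tilde k_*$.

### 4.1. The passage of a blow-up point

The next lemma shows that $\gamma_a(X)$ can be read from the energies of a solution and its companion.

**Lemma 4.1.** *There are $\sigma_1,C_1>0$ with the following property. Let $0\le X\le\sigma_1$, $0<\varepsilon\le\sigma_1$, $\varepsilon\ge C_1\Gamma(X)$ and $|c-k_*|\le1$. If $p$ has the data $(X,i\varepsilon,c)$, then its companion exists on $[0,X]$ and has data $(X,\tilde\omega,\tilde c)$ with $\tilde\omega\in\Sigma$ and*

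$$|\tilde\omega-i\varepsilon|\le\varepsilon/8,\qquad|c-\tilde c|\le C_1\eta(X).\tag{4.2}$$

*Moreover,*

$$\big|\operatorname{Im}(c-\tilde c)-\pi\gamma_a(X)\big|\le C\eta(\varepsilon).\tag{4.3}$$

*Proof.* **Existence of the companion.** For small $\sigma_1$, Lemma 3.2 applies to $p$ on $[0,X]$ with the decreasing function $d=X-z+\varepsilon$. Consider an interval $[0,Z]\subset[0,X]$ on which $\tilde p$ exists and

$$|\delta w|\le\varepsilon/8,\qquad|\delta k|\le1.\tag{4.4}$$

Since $|w|\ge\varepsilon/4$, we have $|\tilde w/w-1|\le1/2$. By continuity, $\tilde\lambda=\lambda+\operatorname{Log}(\tilde w/w)$. For small $\sigma_1$ it follows that $|\tilde G|\le Cd^2\log(1/d)\le1/4$. As $\tilde w'(0)=w'(0)$, the continuous function $\tilde w'$ is the principal square root of $1+\tilde G$, and $|\tilde w'-1|\le1/4$. Thus (3.6) holds on $[0,Z]$.

We integrate the last inequality of (3.7) and use (4.1) to get

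$$\Big|\delta k(z)-\int_0^z\gamma_a'\lambda\Big|\le C\int_0^z\frac{|\delta w|}d+C\,\Gamma(X).\tag{4.5}$$

Since $\gamma_a(0)=0$, integration by parts gives

$$\int_0^z\gamma_a'\lambda=\gamma_a(z)\lambda(z)-\int_0^z\gamma_a\frac{w'}w.$$

Here $|w'/w|\le C/d$, $d|\lambda|\le C$, and $d\ge d(z)$ on $[0,z]$. Therefore

$$d(z)\,|\delta k(z)|\le C\Big(|\gamma_a(z)|+\Gamma(X)+\int_0^z|\delta w|\Big).$$

The second inequality of (3.7) now yields

$$|\delta w'(z)|\le C\Big(\max_{[0,z]}|\delta w|+|\gamma_a(z)|+\Gamma(X)\Big).$$

By Gronwall's lemma, $|\delta w|\le C\,\Gamma(X)$. Furthermore, (3.2) gives $|k'|+|\tilde k'|\le C\log(1/d)$, so that $|\delta k|\le C\eta(X)$.

If $C_1$ is large and $\sigma_1$ is small, these two bounds improve (4.4) by a factor of two. Since $\tilde\lambda$ and $\tilde\lambda'$ remain bounded, the companion exists on $[0,X]$, and all the estimates hold there. Put $\tilde\omega=\tilde w(X)$ and $\tilde c=\tilde k(X)$. Because $\operatorname{Im}\tilde\lambda(X)\in[\pi/3,2\pi/3]$, we have $\tilde\omega\in\Sigma$ and $\tilde\lambda(X)=\operatorname{Log}\tilde\omega$. This proves (4.2).

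**The imaginary part.** We have $\int_0^X\varepsilon/d\le\eta(\varepsilon)$ and $\Gamma(X)\le\varepsilon/C_1$. Hence (4.4) and (4.5) imply

$$\Big|\operatorname{Im}(c-\tilde c)-\int_0^X\gamma_a'\operatorname{Im}\lambda\Big|\le C\eta(\varepsilon).\tag{4.6}$$

By (3.4), $\operatorname{Im}\lambda=\arg w^0+\psi$, where $w^0=z-X+i\varepsilon$ and $\psi=\arg(w/w^0)$. The angle $\pi-\arg w^0$ lies in $(0,\pi/2]$ and has sine $\varepsilon/|w^0|\le2\varepsilon/d$. It is therefore at most $\pi\varepsilon/d$. Since $\gamma_a'$ is bounded,

$$\Big|\int_0^X\gamma_a'\arg w^0-\pi\gamma_a(X)\Big|\le C\eta(\varepsilon).\tag{4.7}$$

Next, $|w'-1|\le d$ implies $|w-w^0|\le d^2$, and so

$$|\psi'|\le\Big|\frac{w'}w-\frac1{w^0}\Big|\le\frac{|w'-1|}{|w|}+\frac{|w-w^0|}{|w|\,|w^0|}\le12.$$

As $\gamma_a(0)=0$ and $\psi(X)=0$, we obtain

$$\Big|\int_0^X\gamma_a'\psi\Big|=\Big|\int_0^X\gamma_a\psi'\Big|\le12\,\Gamma(X)\le C\eta(\varepsilon).$$

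Together with (4.6) and (4.7), this proves (4.3). ∎

### 4.2. Uniqueness near the terminal

So far we have used only the asymptotics of the polarization curves. Analytic continuation now brings in the full equality $\Lambda=\tilde\Lambda$.

**Proposition 4.2.** *The identities $a=\tilde a$ and $b=\tilde b$ hold on some interval $[0,z_1]$ with $z_1>0$.*

*Proof.* Let $\sigma,\tau,\chi$ and $\tilde\sigma,\tilde\tau,\tilde\chi$ be given by Proposition 3.4 for the two cells. By part 2) of that proposition, we can choose $0<\sigma_2\le\min\{\sigma,\tilde\sigma/2,\sigma_1\}$ such that

$$|\chi(X,\omega)-k_*|+C_1\eta(X)\le\tilde\tau\quad\text{on }P_{\sigma_2}.\tag{4.8}$$

Fix $X\in[0,\sigma_2]$ and $\varepsilon\in(0,\sigma_2]$ with $\varepsilon\ge C_1\Gamma(X)$.

**A holomorphic function.** The solutions for $\mathcal C$ with $Bp=0$ are parametrized by $s\in\mathbb C$ through

$$(p(R),p'(R))=s\,(\sin\vartheta,-\cos\vartheta).\tag{4.9}$$

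Let $\mathcal O$ be the set of those $s$ for which $p$ exists on $[0,R]$ and its companion exists on $[0,\tilde R]$. This set is open, and $H(s):=\tilde B\tilde p$ is holomorphic on it.

If $s\in\mathcal O$ is real, then $p=p_u$ with $u=-p'(0)$. Since $\Lambda(u)=\tilde\Lambda(u)$, its companion is $\tilde p_u$, and $H(s)=0$. By the identity theorem, $H$ vanishes on every component of $\mathcal O$ that meets the real axis.

**A path in $\mathcal O$.** Consider the path in $P_{\sigma_2}$ formed by the arc $(0,\varepsilon e^{i\theta})$, $0\le\theta\le\pi/2$, followed by the segment $(X',i\varepsilon)$, $0\le X'\le X$. For a point $(X',\omega)$ of this path, let $p$ be the solution with data $(X',\omega,\chi(X',\omega))$. By Lemma 3.2 and Proposition 3.4, it exists on $[0,R]$ and satisfies $Bp=0$. Its parameter $s$ varies continuously along the path and is real at the starting point.

We claim that $s$ stays in $\mathcal O$. On the arc the companion has the same data as $p$. On the segment, Lemma 4.1 applies because $\Gamma(X')\le\Gamma(X)$. In both cases, (4.2) and (4.8) show that the companion has data $(X',\tilde\omega,\tilde c)$ with $(X',\tilde\omega)\in P_{\tilde\sigma}$ and $|\tilde c-k_*|\le\tilde\tau$. By Proposition 3.4 it exists up to $\tilde R$, which proves the claim.

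**An Osgood inequality.** It follows that $\tilde B\tilde p=0$ at the end point $(X,i\varepsilon)$ of the path. There we have both $c=\chi(X,i\varepsilon)$ and $\tilde c=\tilde\chi(X,\tilde\omega)$. Part 3) of Proposition 3.4 gives $|\operatorname{Im}c|+|\operatorname{Im}\tilde c|\le C\eta(\varepsilon)$. By (4.3),

$$|\gamma_a(X)|\le C\eta(\varepsilon).$$

The reflected cells also have equal polarization curves, and they give the same function $\Gamma$. Hence the same bound holds for $\gamma_b$, after enlarging $C_1$ and decreasing $\sigma_2$ if necessary.

Choose $z_1\in(0,\sigma_2]$ with $C_1\Gamma(z_1)\le\sigma_2$. For $X\le z_1$ take $\varepsilon=C_1\Gamma(X)$ if $\Gamma(X)>0$, and let $\varepsilon\to0$ otherwise. We arrive at

$$\Gamma'(X)\le C\,\eta\big(C_1\Gamma(X)\big)\quad\text{on }[0,z_1],\qquad\Gamma(0)=0.$$

Since $1/\eta$ is not integrable at $0$, Osgood's lemma gives $\Gamma=0$ on $[0,z_1]$. Thus $\log(a/\tilde a)$ and $\log(b/\tilde b)$ are affine there. They have zero Cauchy data at $0$, so they vanish. ∎

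### 4.3. Proof of Theorem 2.2

For $0\le Z<R$, let $\mathcal C^Z$ be the cell obtained by restricting to $(Z,R)$ and translating. It satisfies Assumption 1, and its polarization curve obeys

$$\Lambda^Z(-p_u'(Z))=p_u(Z).\tag{4.10}$$

By Lemma 2.1, the currents $-p_u'(Z)$, $u\in\mathbb R$, fill an open interval.

We may assume that $R\le\tilde R$. Let $Z\in[0,R]$ be the largest number such that $(a,b)=(\tilde a,\tilde b)$ on $(0,Z)$. The solutions $p_u$ and $\tilde p_u$ have the same Cauchy data at $0$, and hence at $Z$. If $Z<R$, then $\Lambda^Z=\tilde\Lambda^Z$ on an interval by (4.10). Proposition 4.2, applied to $\mathcal C^Z$ and $\tilde{\mathcal C}^Z$, then contradicts the maximality of $Z$. Therefore $Z=R$, and $p_u=\tilde p_u$ on $[0,R]$.

Suppose that $R<\tilde R$. Then $Bp_u=0$ and (4.10) give

$$\cos\vartheta\;\tilde\Lambda^R(j)=j\sin\vartheta$$

for all $j$ in an interval, and by analyticity for all $j\in\mathbb R$. By (3.3), $\tilde\Lambda^R(j)/j\to0$ as $j\to\infty$. Hence $\sin\vartheta=0$ and $\tilde\Lambda^R\equiv0$, contrary to Lemma 2.1.

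Thus $R=\tilde R$. Finally, the vector $(p_u(R),p_u'(R))$ is non-zero for some $u$ and satisfies both boundary conditions. This gives $\vartheta=\tilde\vartheta$. ∎

## 5. Conclusions

For linear kinetics, the polarization curve of a one-dimensional cell carries at most two numbers. For Butler–Volmer kinetics, we have shown that it determines two positive, piecewise $W^{3,\infty}$ rate profiles. In the model of [2] with known $\kappa_2$, it therefore reveals a concentration of this regularity up to a constant factor. For $C^3$ coefficients, the responses to step currents determine the whole system up to the unit of concentration.

These results concern exact data. The proof uses analytic continuation and provides no stability estimate, so it does not say how much of a profile can be recovered in the presence of noise. We also do not know whether Theorem 2.2 holds for coefficients that are only in $H^1$, which is the regularity that the hypotheses of [2] provide.

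## A. Appendix

### A.1. Proof of Lemma 2.1

**Existence and uniqueness.** The real solutions of (2.3) are the critical points of

$$\int_0^R\Big(\frac{(p')^2}2+\frac a\alpha e^{\alpha p}+\frac b\beta e^{-\beta p}\Big)\mathrm dz+\frac{\cot\vartheta}2\,p(R)^2-u\,p(0)$$

on $H^1(0,R)$. For $\vartheta=0$, the term at $R$ is replaced by the constraint $p(R)=0$. The functional is continuous, strictly convex and coercive, so it has exactly one critical point. Minimization under the constraint $p(0)=v$ shows that every $v\in\mathbb R$ is a value of $\Lambda$. This proves 2).

**Dependence on $u$.** Let $\mathcal I$ be the open set of real $s$ for which the solution with the values (4.9) exists on $[0,R]$. The function $\phi=\partial_sp$ solves $\phi''=V\phi$ with $V>0$ and $(\phi(R),\phi'(R))=(\sin\vartheta,-\cos\vartheta)$. Hence $\phi>0>\phi'$ on $[0,R)$. The map $s\mapsto-p'(0)$ is therefore analytic with positive derivative, and by the first step it is a bijection from $\mathcal I$ onto $\mathbb R$. Its inverse is analytic with positive derivative, which proves 1).

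**The bounds.** For $u\ge0$ we have $p_u\ge p_0\ge-C$. Put

$$\bar p(z)=M+\frac2\alpha\Big(\frac zR-\log z\Big).$$

Then $\bar p'(R)=0$. For large $M$ we have $B\bar p\ge0$ and

$$\bar p''=\frac2{\alpha z^2}\le ae^{\alpha\bar p}-be^{-\beta\bar p}\quad\text{on }(0,R).$$

The difference $h=p_u-\bar p$ is negative near $0$ and convex wherever it is positive. If it were positive somewhere, we would get $h(R)>0$ and $h'(R)>0$. This contradicts $Bh\le0$. Hence $p_u\le\bar p$, which proves 3). ∎

### A.2. Proof of Theorem 2.5

Put $Y=\mu_4^2y$, $D=\mu_1\kappa_1$, $K=\mu_3\kappa_2$ and $N=\mu_2\mu_4$. Then (1.1) reads

$$Y_t-(DY_x)_x=N\sqrt Y\sinh q,\qquad(Kq_x)_x=\sqrt Y\sinh q,\tag{A.1}$$

with $Y_x=0$ on $\partial\Omega$, $q(t,0)=0$, $(Kq_x)(t,L)=u(t)$ and $Y(0)=Y_\circ:=\mu_4^2y_\circ$. Once uniqueness is established, it is therefore clear that (2.4) is sufficient.

**Well-posedness and regularity.** For positive $Y\in H^1(\Omega)$, the elliptic equation has a unique solution $q(Y,u)$, by the minimization argument of Appendix A.1. Testing with $q$ gives $\|q\|_{H^1}\le C|u|$. Testing the difference of two such equations with the difference of their solutions, and using that $\sinh$ is increasing, shows that $q(Y,u)\in H^1(\Omega)$ is locally Lipschitz continuous in $(Y,u)$. Hence

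$$\mathcal N(Y,u)=N\sqrt Y\sinh q(Y,u)$$

is locally Lipschitz continuous in $Y$, from the open set of positive functions in $H^1(\Omega)$ into $L^2(\Omega)$, uniformly for $u\in J$.

The Neumann realization $\mathcal A$ of $-\partial_x(D\partial_x)$ is self-adjoint and non-negative on $L^2(\Omega)$. Its fractional power spaces $\mathcal X^\theta$ satisfy $\mathcal X^{1/2}=H^1(\Omega)$ and $\mathcal X^\theta\subset C^1(\overline\Omega)$ for $\theta>3/4$. We use two standard results on equations $Y_t+\mathcal AY=\mathcal N(Y)$ with sectorial $\mathcal A$ and with $\mathcal N$ locally Lipschitz continuous from an open subset of $\mathcal X^{1/2}$ into $\mathcal X^0$ [7, Theorems 3.3.3 and 3.5.2]. First, there is a unique local solution, continuous in $\mathcal X^{1/2}$. Second, for $t>0$ it satisfies $Y(t)\in\mathcal X^1$ and $Y_t(t)\in\mathcal X^\theta$ for every $\theta<1$.

The solution is obtained by contraction in Duhamel's formula. Since the bounds on $\mathcal N$ are uniform in $u\in J$, one time $T_\circ$ serves for all step currents and both systems.

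Let $Y^{u}$ denote the solution for the constant current $u\in J$. For $t>0$ the functions $Y^u(t)$, $Y^u_t(t)$ and $q(t)$ belong to $C^1(\overline\Omega)$. By (A.1), so does $(DY^u_x)_x(t)$, and thus $Y^u(t)\in C^3(\overline\Omega)$.

From now on we assume that the voltages agree for all step currents.

**The profiles as functions of depth.** At the switching time $t_1$, the voltage is the value at $u_1$ of the polarization curve for the profile $Y^{u_0}(t_1)$. We vary $u_1$ over $J$ and apply Theorem 2.2 to (2.2). This gives $R=\tilde R$ and

$$\big(K^2Y^u(t)\big)\circ\xi=\big(\tilde K^2\tilde Y^u(t)\big)\circ\tilde\xi\qquad\text{for }u\in J,\ 0<t<T.\tag{A.2}$$

By continuity, (A.2) also holds at $t=0$. Hence both systems have the same initial coefficient $e=(K\sqrt{Y_\circ})\circ\xi$ in (2.2), and the same solutions $p_u$ of this initial problem.

**Identification of $K$, $N$ and $Y_\circ$.** By Duhamel's formula and the continuity of $\mathcal N$,

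$$\frac{Y^{u_{\mathsf b}}(t)-Y^{u_{\mathsf a}}(t)}t\longrightarrow\mathcal N(Y_\circ,u_{\mathsf b})-\mathcal N(Y_\circ,u_{\mathsf a})\quad\text{in }L^2(\Omega)\text{ as }t\to0.$$

The same holds for the second system. Multiplying by $K^2$ and $\tilde K^2$, respectively, and using (A.2), we get

$$\big(N\,K\circ\xi-\tilde N\,\tilde K\circ\tilde\xi\big)\;e\;\big(\sinh p_{u_{\mathsf b}}-\sinh p_{u_{\mathsf a}}\big)=0\quad\text{on }(0,R).$$

The last factor is positive by Lemma 2.1, whose proof needs only bounded coefficients with a positive lower bound. Since $\xi'=-K\circ\xi$, it follows that $N\xi'=\tilde N\tilde\xi'$. Both $\xi$ and $\tilde\xi$ run from $L$ to $0$, so integration gives $N=\tilde N$ and then $\xi=\tilde\xi$. Consequently $K=\tilde K$, and (A.2) yields $Y^u=\tilde Y^u$. In particular, $Y_\circ=\tilde Y_\circ$.

**Identification of $D$.** Fix $u\in J\setminus\{0\}$ and write $Y=Y^u$. Subtracting the two parabolic equations gives $((D-\tilde D)Y_x)_x=0$. By the Neumann condition, $(D-\tilde D)Y_x=0$ for $t>0$.

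Suppose that $D-\tilde D$ has no zero on some open interval. There $Y$ does not depend on $x$, and by the first equation in (A.1) neither does $q$. The second equation then forces $q=0$ on this interval. Uniqueness for the initial value problem in $x$ gives $q(t,\cdot)\equiv0$, which contradicts $u\ne0$. Hence $D=\tilde D$, and (2.4) is proved. ∎
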